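\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\zsum}{\zeta_{\rm sum}}
\newcommand{\zsup}{\zeta_{\rm sup}}
\newcommand{\eopt}{\epsilon_{\rm opt}}
\newcommand{\sg}{\mathsf{g}}
\newcommand{\so}{\mathsf{o}}

\title{Plug-in Reward-Free Exploration without Realizability:\\
Minimax Rates for Misspecified Linear Mixture MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learned transition model is most useful when it can be handed to any planner together with any reward. For linear mixture MDPs, the existing guarantees of this kind assume that the environment is exactly a mixture of the given kernels. We remove this assumption and determine the price of doing so. Let the environment be an arbitrary MDP of horizon $H$, and let $\zeta$ be the error of the best $d$-dimensional linear mixture model, measured only on average along policies. Suppose also that an adversary rewrites up to $C$ of the $K$ exploration episodes. Without knowing $\zeta$ or $C$, our algorithm returns one model on which, for every reward, every $\eopt$-optimal planner loses at most
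\[
\eopt+\tilde O\Big(\sqrt{d^2H^3/K}+\sqrt{dH^3}\,\zeta+dH^2C/K\Big).
\]
We prove that all three terms are optimal up to logarithmic factors. In particular, learning amplifies on-policy model error by $\tilde\Theta(\sqrt{dH})$, which exceeds the factor $\sqrt d$ known from linear bandits. When $\zeta=C=0$, the sample complexity is $\tilde O(d^2H^3/\epsilon^2)$ for all $d$, $H$ and $\epsilon$. This improves the theorem of Chen, Hu, Yang and Wang (2022), which reaches that rate for $d\ge H$ and $\epsilon\le H/\sqrt d$.
\end{abstract}

\section{Introduction}
Model-based reinforcement learning (RL) estimates the dynamics first and plans afterwards. In the \emph{plug-in} approach the two jobs are fully separated: the learner delivers a model, and a user later chooses a reward and runs any solver on that model. The learner must therefore explore without rewards, and its model must be accurate for every policy that a solver might return.

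Chen, Hu, Yang and Wang~\cite{chen} studied this problem in time-inhomogeneous linear mixture MDPs. There the kernel at each of the $H$ steps is an unknown linear combination of $d$ known kernels. Their main result (Theorem~2 of~\cite{chen}) is that
\begin{equation}\label{eq:chen}
\tilde O\Big(\frac{d^2H^3+dH^4}{\epsilon^2}+\frac{d^{2.5}H^2+d^2H^3}{\epsilon}\Big)
\end{equation}
episodes suffice for plug-in error $O(\epsilon+\eopt)$. This meets their lower bound $\Omega(d^2H^3/\epsilon^2)$ when $d\ge H$ and $\epsilon\le H/\sqrt d$, and they left the other regimes open. A more serious restriction is realizability, the assumption that the model class contains the truth. A mixture of simulators is rarely exact, and it may be entirely wrong at states that are seldom reached. Coupling the environment with a nearby mixture preserves \eqref{eq:chen} only when the two are likely to agree throughout all $K$ episodes, which requires an error of order $1/K$ per episode.

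In this paper the environment is arbitrary. For a model and a policy, let $e_h$ be the expected total variation error of the model's transition at step $h$. We measure misspecification by $\zeta$, the Euclidean norm of $(e_1,\dots,e_H)$ for the best model and the worst policy. We also allow $C$ episodes to be rewritten adversarially. We show that the minimax plug-in error after $K$ episodes, apart from $\eopt$, is
\begin{equation}\label{eq:rate}
\tilde\Theta\Big(\min\Big\{H,\ \sqrt{\frac{d^2H^3}{K}}+\sqrt{dH^3}\,\zeta+\frac{dH^2C}{K}\Big\}\Big).
\end{equation}
One algorithm attains this rate without knowing $\zeta$ or $C$ (Theorem~\ref{thm:main}). It learns the entire trajectory law of every policy in total variation, and its guarantee involves no norm bound on the parameters. Setting $\zeta=C=0$ reduces \eqref{eq:chen} to $\tilde O(d^2H^3/\epsilon^2)$, which answers the question left open in~\cite{chen}.

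Our main contribution is the middle term of \eqref{eq:rate}, and the fact that it can be attained together with the optimal first term. If some model satisfies $\sum_h e_h\le z$ for all policies, a planner who is given that model loses at most $2Hz$. A learner who has to find the model loses $\tilde\Theta(\sqrt{dH})$ times as much. The lower bounds (Theorem~\ref{thm:lower}) hold even when a single reward is known in advance.

\section{Related Work}
\paragraph{Reward-Free Exploration and the Plug-in Approach}
Jin et al.~\cite{jin} formulated reward-free exploration; see \cite{menard,ridel} for sharp tabular bounds. Plug-in solvers were analyzed with a generative model in \cite{agarwal20,cui}. For linear mixture MDPs \cite{modi,ayoub,zhou}, the first reward-free bounds are those of \cite{chen,zhang21}. The strongest later result we know is due to Zhang, Zhang and Gu~\cite{zhang23}, who obtain the optimal rate $\tilde O(d^2H^2/\epsilon^2)$ when all steps share one parameter. Applied to our setting in dimension $dH$, it gives $\tilde O(d^2H^4/\epsilon^2)$. All three reward-free results assume realizability and clean data.

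\paragraph{Misspecification}
In linear bandits, a uniform approximation error is amplified by about $\sqrt d$ \cite{du,lattimore}. Zanette et al.~\cite{zanette} stack such instances over $H$ steps. Uniform errors are also treated in \cite{ayoub}, and for value-based reward-free exploration in \cite{kong}.

The algorithm closest to ours is that of Modi et al.~\cite{modi}, which builds on \cite{olive,sun}. For one reward, a shared parameter and a known uniform error $\zsup$, it loses $O(\sqrt dH^2\zsup)$ in our units. We take from it the idea of cutting a version space with linear measurements averaged over a batch.

Errors bounded only on average along policies are studied by Agarwal et al.~\cite{agarwal23} for linear MDPs and by Li and Yang~\cite{liyang} for general classes. The latter prove regret $\tilde O(\mathrm{poly}(dH)(\sqrt K+K\zeta))$ for a single reward, with their own definition of $\zeta$, and they also adapt to unknown $\zeta$. To our knowledge, the optimal dependence on $d$ and $H$ under on-policy error was not known for linear mixture models, even for one reward. Dann et al.~\cite{dann} show that likelihood fitting can choose a poor simulator under misspecification. A $\sqrt H$ amplification also occurs in proper autoregressive learning \cite{jiang26}, where the lower bound is computational. Ours is statistical.

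\paragraph{Corruption}
Regret under corrupted episodes is studied in \cite{lykouris,wei,ye}. Ye et al.~\cite{ye} give a model-based algorithm under realizability and bounded likelihood ratios, and an $\Omega(dHC)$ regret lower bound for linear MDPs with total reward at most one. The last term of \eqref{eq:rate} is the counterpart of that bound in our setting.

\section{Preliminaries}
\subsection{Episodic MDPs}
The state space $\mathcal S$ and the action space $\mathcal A$ are countable, and the initial state $s_1$ is fixed. A transition model is a sequence $Q=(Q_h)_{h\in[H]}$ of kernels $Q_h(\cdot|s,a)$. The true model is $P$. We write $\tau_h=(s_1,a_1,\dots,s_h)$ for a history and call $\tau_{H+1}$ a trajectory. A policy $\pi$ maps histories to actions, and a randomized policy is a mixture of policies. Expectation under model $Q$ and policy $\pi$ is written $\E_Q^\pi$.

For rewards $R_h:\mathcal S\times\mathcal A\to[0,1]$, put $V_Q^\pi(R)=\E^\pi_Q\sum_hR_h(s_h,a_h)$ and $V_Q^*(R)=\sup_\pi V_Q^\pi(R)$. We compare models by the pseudometric
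\[
\dist(Q,Q')=\sup_{\pi,F}\big(\E_Q^\pi F-\E_{Q'}^\pi F\big),
\]
where $F$ ranges over functions from trajectories to $[0,1]$. This is the largest total variation distance between the two trajectory laws of a policy. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2dHK/\delta)$, where $\delta$ is the failure probability.

\subsection{Misspecified Linear Mixture MDPs}
The learner knows a feature map $\phi:\mathcal S\times\mathcal A\times\mathcal S\to\mathbb R^d$ that is absolutely summable in its last argument. It also knows a nonempty compact set $\Theta\subset\mathbb R^d$, each element $\theta_h$ of which defines a probability kernel
\[
P_{\theta_h}(s'|s,a)=\theta_h^\top\phi(s,a,s').
\]
For $\theta\in\Theta^H$ we write $P_\theta=(P_{\theta_h})_{h\in[H]}$ and $\E_\theta^\pi=\E_{P_\theta}^\pi$. The setting of \cite{chen} is the case where $\Theta$ consists of all valid parameters of norm at most $B$ and $P=P_\theta$ for some $\theta\in\Theta^H$. We assume nothing about $P$.

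\begin{definition}
Let $e_h(\pi,\theta)=\E_P^\pi\TV\big(P_h(\cdot|s_h,a_h),P_{\theta_h}(\cdot|s_h,a_h)\big)$. The misspecification of $P$ is
\[
\zeta=\min_{\theta\in\Theta^H}\sup_\pi\Big(\sum_{h=1}^He_h(\pi,\theta)^2\Big)^{1/2}.
\]
\end{definition}
The objective is lower semicontinuous, so a minimizer exists. We fix one and call it $\theta^*$. Two more familiar measures are the cumulative error and the uniform error,
\[
\zsum=\min_\theta\sup_\pi\sum_he_h(\pi,\theta),\qquad
\zsup=\min_\theta\sup_{h,s,a}\TV\big(P_h(\cdot|s,a),P_{\theta_h}(\cdot|s,a)\big).
\]
Since $\zeta\le\min\{\zsum,\sqrt H\zsup\}$, a bound in terms of $\zeta$ covers both.

\subsection{Reward-Free Exploration with Corrupted Episodes}
Exploration lasts at most $K$ episodes. In each one the learner picks a policy, and a fresh trajectory is drawn from $P$ under that policy. An adversary sees this trajectory and the whole past, and may replace it by any other trajectory before the learner sees it. It may do so at most $C$ times. No rewards are observed. The learner then outputs a model $\tilde P$.

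In the planning phase a reward $R$ is revealed, and a solver returns any policy $\hat\pi_R$ with $V^{\hat\pi_R}_{\tilde P}(R)\ge V^*_{\tilde P}(R)-\eopt$. The values of a policy in $P$ and in $\tilde P$ differ by at most $H\dist(P,\tilde P)$. Therefore
\begin{equation}\label{eq:plugin}
V_P^*(R)-V_P^{\hat\pi_R}(R)\le\eopt+2H\dist(P,\tilde P).
\end{equation}

\section{Plug-in Exploration without Realizability}\label{sec:upper}
\subsection{Algorithm}
Algorithm~\ref{alg:main} maintains a set of candidate parameters. In each round it finds two candidates that disagree about the expectation of some function $F$ under some policy $\pi$. It runs $\pi$ until the data contradict one of the two, and then cuts the set. Put
\[
L=\lceil\log_2(2dHK)\rceil,\qquad m=6dL,\qquad n_0=\Big\lfloor\frac{K}{5mHL^2}\Big\rfloor .
\]
A round has a \emph{scale} $\alpha$, which measures the disagreement. It also has a \emph{level} $\ell\in\{1,2,4,\dots\}\cap[1,H]$, which measures over how many steps the disagreement is spread. There are at most $L$ levels. For a given scale and level, define
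\begin{equation}\label{eq:param}
n=n_0\ell,\qquad \gamma=\frac{\alpha}{4L\ell},\qquad \eta=\frac{\alpha}{256L\sqrt{mH}} .
\end{equation}

\paragraph{Tests}
A \emph{test} is a tuple $(\pi,\vartheta,F,\alpha)$ with $\vartheta\in\Theta^H$ and $\alpha\in[0,1]$. Let $M_h$ be the prediction of $F$ that $\vartheta$ makes at step $h$. That is, $M_{H+1}=F$ and, for every history,
\[
M_h(\tau_h)=\sum_{s'}P_{\vartheta_h}(s'|s_h,\pi(\tau_h))\,M_{h+1}(\tau_h,\pi(\tau_h),s').
\]
Thus $M_1=\E_\vartheta^\pi F$. We use the regression target
\[
f_h(\tau_{h+1})=\big(1-\alpha M_h(\tau_h)\big)M_{h+1}(\tau_{h+1})\in[0,1].
\]
On a trajectory, the residual of a candidate $\theta\in\Theta^H$ at step $h$ is
\[
Z_h(\theta)=f_h(\tau_{h+1})-\theta_h^\top\sum_{s'}\phi(s_h,a_h,s')f_h(\tau_h,a_h,s')\in[-1,1].
\]
The law of total variance controls the residuals $Z_h(\vartheta)$ under $P_\vartheta$, whereas the data come from $P$. The factor $1-\alpha M_h$ repairs this mismatch. It makes the sum of the residuals grow with the sum of their squares along every trajectory of $\pi$, so a large variance comes with a proportionally large signal.

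On a batch of $n$ observed trajectories at level $\ell$, let $r_h(\theta)$ be the average of $Z_h(\theta)$ and let $\hat v_h$ be the average of $Z_h(\vartheta)^2$. Set
\[
b_h=\gamma+\alpha\hat v_h/4 .
\]
Step $h$ is \emph{flagged} if $r_h(\vartheta)\ge b_h$. The test \emph{fires} if at least $\ell$ steps are flagged.

\paragraph{Penalties and the Confidence Set}
The \emph{penalty} that a test and a batch assign to a candidate $\theta$ is
\begin{equation}\label{eq:penalty}
c(\theta)=\min\Big\{c\ge0:\ \sum_{h=1}^H\Big(|r_h(\theta)|-\frac{b_h}{8\sqrt m}-c\Big)_+^2\le\eta^2\Big\}.
\end{equation}
Each source of error has its own allowance. Sampling noise receives $b_h/(8\sqrt m)$ at every step. Misspecification receives the budget $\eta^2$, which is shared by all steps. Corruption is charged to $c(\theta)$, whose budget is shared across rounds. Sharing $\eta^2$ among the steps is what produces the optimal power of $H$.

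\begin{algorithm}[t]
\caption{Exploration without Realizability}\label{alg:main}
\begin{algorithmic}[1]
\State Input: $K$, $\phi$, $\Theta$. Set $\cU_1=\Theta^H$. If $n_0=0$, output any $P_\theta$ with $\theta\in\cU_1$.
\For{round $t=1,2,\dots$}
\State $w_t\leftarrow\sup_{\theta,\theta'\in\cU_t}\dist(P_\theta,P_{\theta'})$. If $w_t\le8/K$, \textbf{stop}.
\State Let $\alpha_t$ be the integer power of $2$ with $4\alpha_t<w_t\le8\alpha_t$.
\State Choose $\theta^+,\theta^-\in\cU_t$, $\pi$ and $F$ with $\E_{\theta^+}^\pi F-\E_{\theta^-}^\pi F\ge4\alpha_t$.
\For{each level $\ell$, in increasing order}
\State Run $\pi$ for a fresh batch of $n_0\ell$ episodes.
\State Evaluate the tests $(\pi,\theta^-,F,\alpha_t)$ and $(\pi,\theta^+,1-F,\alpha_t)$ on this batch.
\State If either fires, let $c_t$ be the penalty of one that fired, set $\ell_t=\ell$, and leave this loop.
\EndFor
\State If no test fired, \textbf{stop}.
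\State $\cU_{t+1}\leftarrow\big\{\theta\in\cU_t:\sum_{j\le t:\,(\alpha_j,\ell_j)=(\alpha_t,\ell_t)}c_j(\theta)\le\gamma/32\big\}$, where $\gamma=\alpha_t/(4L\ell_t)$.
\State If $\cU_{t+1}=\emptyset$, \textbf{stop}.
\EndFor
\State On stopping in round $t$, output $\tilde P=P_{\tilde\theta}$ for any $\tilde\theta\in\cU_t$.
\end{algorithmic}
\end{algorithm}

At fine scales the allowances may be too small, and $\theta^*$ may be eliminated. This does no harm, because the sets are nested and the output lies in every earlier set. The same principle underlies Lepski's method~\cite{lepski}. It is the reason that $\zeta$, $C$ and $\delta$ are not inputs.

\subsection{Implementation Details}
The penalties are convex in $\theta$, so every $\cU_t$ is convex when $\Theta$ is. Lines 3 and 5 nevertheless involve a nonconvex maximization. Like Algorithm~2 of \cite{chen} and the algorithm of \cite{zhang23}, ours needs an optimization oracle, and we make no claim of computational efficiency.

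If \eqref{eq:plugin} is needed only for solvers that return Markov policies, the supremum defining $\dist$ can be restricted to Markov $\pi$ and to functions $F=H^{-1}\sum_hR_h(s_h,a_h)$. The proof is unchanged. The oracle then searches over parameters, Markov policies and rewards, and $M_h$ is obtained by ordinary policy evaluation.

\subsection{Sample Complexity}
\begin{theorem}\label{thm:main}
Let $P$ be any MDP, let $\delta\in(0,1)$, and put $\iota=\log(12KH/\delta)$. Algorithm~\ref{alg:main} uses at most $K$ episodes and changes its policy $O(dHL^2)$ times. With probability at least $1-\delta$,
\[
\dist(P,\tilde P)\le O\Big(L^{5/2}\sqrt{\frac{d^2H\iota}{K}}+L^{3/2}\sqrt{dH}\,\zeta+L^4\,\frac{dHC}{K}\Big),
\]
where the hidden constant is absolute. On the same event, for all rewards $R$ and all $\eopt$-optimal plug-in solvers,
\[
V_P^*(R)-V_P^{\hat\pi_R}(R)\le\eopt+\tilde O\Big(\sqrt{\frac{d^2H^3}{K}}+\sqrt{dH^3}\,\zeta+\frac{dH^2C}{K}\Big).
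\]
\end{theorem}
Thus, for every $\epsilon\in(0,H]$, a budget of $\tilde O(d^2H^3/\epsilon^2+dH^2C/\epsilon)$ episodes gives error at most $\eopt+\epsilon+\tilde O(\sqrt{dH^3}\zeta)$. The case $\zeta=C=0$ implies Theorems~1 and~2 of \cite{chen}. The proof is in Appendix~\ref{app:upper}.

\section{Optimality of the Dependence on $d$ and $H$}
The instances in the next theorem satisfy the normalization of \cite{chen} with $B=2$. That is, $\|\sum_{s'}\phi(s,a,s')V(s')\|_2\le1$ for all $V:\mathcal S\to[0,1]$, and $\Theta$ is the set of valid parameters of norm at most $2$.

\begin{theorem}\label{thm:lower}
Let $d\ge3$, $H\ge8$, $K\ge1$, $z>0$ and $J=\lceil\log_2(4K)\rceil$. For each row of the table below there are finite $\mathcal S$ and $\mathcal A$, a feature map and a reward with the following property. Consider any learner that knows the reward, explores for $K$ episodes and outputs a possibly randomized policy. On some environment of the stated kind, its output is $\Omega(\min\{H,G\})$-suboptimal with probability at least $1/7$.
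\begin{center}
\begin{tabular}{lll}
\hline
 & Environment & $G$\\ \hline
(a) & $\zeta=0$, no corruption & $\sqrt{d^2H^3/K}$\\
(b) & $\zeta\le\zsum\le z$, no corruption & $\sqrt{dH^3}\,z/J^2$\\
(c) & $\zsup\le z$, no corruption & $\sqrt d\,H^2z/J$\\
(d) & $\zeta=0$, at most $C$ episodes replaced & $dH^2C/K$\\ \hline
\end{tabular}
\end{center}
\end{theorem}
Rows (a), (b) and (d), together with Theorem~\ref{thm:main}, prove \eqref{eq:rate} for any fixed $\delta<1/7$. Rows (b) and (c) show that the same algorithm is optimal for the cumulative error and for the uniform error.

Row (b) contains the new factor $\sqrt H$. Each policy in the instance uses about $\sqrt H$ of the steps and about $\sqrt d$ of the coordinates, and any two policies share only a few of each. A model that favors one policy then has almost no effect on the others. A small misspecification erases that remaining effect, and the learner has to try the policies one at a time. The proof is in Appendix~\ref{app:lower}.

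\section{Conclusion}
We determined, up to logarithmic factors, the minimax error of plug-in reward-free exploration with linear mixture models in arbitrary environments. Tolerating unknown misspecification and corruption costs only logarithmic factors in the statistical term.

Two questions remain. The first is whether the factor $\sqrt{dH}$ can be attained in polynomial time. The second concerns the benchmark $\mathrm{OPT}=\min_\theta\dist(P,P_\theta)$. The triangle inequality gives $e_h(\pi,\theta)\le2\dist(P,P_\theta)$, so $\zeta\le2\sqrt H\,\mathrm{OPT}$, and we also have $\mathrm{OPT}\le\zsum$. Up to logarithms, our theorems therefore place the best approximation factor relative to $\mathrm{OPT}$ between $\sqrt{dH}$ and $\sqrt d\,H$. We do not know where it lies in this range.

\appendix
\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}
If $n_0=0$, then $K<30dHL^3$. The first term of the bound in Theorem~\ref{thm:main} is then at least $1/\sqrt{30}$, and the theorem follows from $\dist\le1$. We assume from now on that $n_0\ge1$. This implies $K\ge m+1$, $L\ge2$ and $n_0\ge K/(10mHL^2)$.

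\subsection{Notations}
\begin{tabular}{ll}
\hline
\textbf{Symbol or term} & \textbf{Meaning}\\ \hline
complete round & a round in which the algorithm does not stop\\
type of round $t$ & the pair $(\alpha_t,\ell_t)$, which determines $n,\gamma,\eta$ by \eqref{eq:param}\\
$\mu_h$, $v_h$ & $\E_P^\pi Z_h(\vartheta)$ and $\E_P^\pi Z_h(\vartheta)^2$, for a test $(\pi,\vartheta,F,\alpha)$\\
$\kappa$ & the fraction of a batch that the adversary replaced, so $\kappa\le C/n$\\
$\lambda$ & $\alpha/(64\sqrt m)$\\
$\alpha_*$ & $\max\{64\sqrt{mL\iota/n_0},\ 512L\sqrt{mH}\,\zeta,\ 384LC/n_0\}$\\
$\mathcal E$ & the event of Lemma~\ref{lem:event}\\ \hline
\end{tabular}

\medskip\noindent
If $\alpha\ge\alpha_*$, then at every level the three terms of $\alpha_*$ give, respectively,
\begin{equation}\label{eq:coarse}
\frac{\iota}{\lambda n}\le\frac{\gamma}{16\sqrt m},\qquad 2\zeta\le\eta,\qquad \frac Cn\le\frac{\gamma}{96}.
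\end{equation}

\subsection{Proof Overview}
The proof rests on three lemmas. The first is deterministic and holds whatever the observations are. A round of level $\ell$ costs about $n_0\ell$ episodes but makes progress at $\ell/2$ steps, so all levels have the same bound on their total cost.

\begin{lemma}\label{lem:count}
There are at most $2mH/\ell$ complete rounds of each type $(\alpha,\ell)$.
\end{lemma}
The other two show that the algorithm cannot stop while the scale exceeds $\alpha_*$.
\begin{lemma}\label{lem:fire}
On $\mathcal E$, some test fires in every round with $\alpha_t\ge\alpha_*$.
\end{lemma}
\begin{lemma}\label{lem:survive}
On $\mathcal E$, for each type $(\alpha,\ell)$ with $\alpha\ge\alpha_*$, the penalties $c_j(\theta^*)$ of all rounds of that type sum to at most $\gamma/32$.
\end{lemma}
We prove Lemma~\ref{lem:count} first, because it bounds the number of batches in the union bound that defines $\mathcal E$.

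\subsection{Proof of Lemma~\ref{lem:count}}
Suppose that there are $T=\lfloor2mH/\ell\rfloor+1$ complete rounds of this type. Note that $T\le3mH/\ell$. Relabel these rounds $1,\dots,T$ in order. Let $\vartheta_t$, $r_{t,h}$, $b_{t,h}$ and $c_t$ belong to the test and batch that round $t$ used for its cut. Let $\theta^\circ$ be any element of the nonempty set produced by round $T$. Since the confidence sets are nested,
\begin{equation}\label{eq:budget}
\sum_{j\le T}c_j(\theta^\circ)\le\frac\gamma{32},\qquad
\sum_{j<t}c_j(\vartheta_t)\le\frac\gamma{32}\quad\text{for all }t\le T.
\end{equation}
Put $u_{j,h}(\theta)=\big(|r_{j,h}(\theta)|-b_{j,h}/(8\sqrt m)-c_j(\theta)\big)_+$. By \eqref{eq:penalty} and $b_{j,h}\ge\gamma$, every $\theta$ satisfies
\begin{equation}\label{eq:split}
\sum_hu_{j,h}(\theta)^2\le\eta^2,\qquad
\frac{|r_{j,h}(\theta)|}{b_{j,h}}\le\frac1{8\sqrt m}+\frac{c_j(\theta)+u_{j,h}(\theta)}{\gamma}.
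\end{equation}

\paragraph{Most flagged steps are barely affected by the shared budget}
Define
\[
W_{t,h}=u_{t,h}(\theta^\circ)^2+\sum_{j<t}\big(u_{j,h}(\vartheta_t)+u_{j,h}(\theta^\circ)\big)^2 .
\]
By \eqref{eq:split} and \eqref{eq:param}, for each $t$,
\[
\sum_hW_{t,h}\le4T\eta^2\le\frac{12mH\eta^2}{\ell}=\frac{3\ell\gamma^2}{1024}.
\]
Hence at most $3\ell/16$ steps have $W_{t,h}>\gamma^2/64$. Call step $h$ \emph{useful} in round $t$ if it is flagged and $W_{t,h}\le\gamma^2/64$. Every round has at least $\ell/2$ useful steps, and $T\ell/2>mH$. So some step $h$ is useful in at least $m+1$ rounds. Fix this $h$ and a set $I$ of exactly $m+1$ such rounds.

\paragraph{No step is useful $m+1$ times}
The residual is affine in $\theta_h$, say $r_{j,h}(\theta)=y_j-\langle\psi_j,\theta_h\rangle$. For $j,t\in I$, set $x_j=2\psi_j/b_{j,h}$ and $\Delta_t=\theta^\circ_h-\vartheta_{t,h}$. Then
\[
\langle x_j,\Delta_t\rangle=2\,\frac{r_{j,h}(\vartheta_t)-r_{j,h}(\theta^\circ)}{b_{j,h}}.
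\]
Step $h$ is flagged in round $t$, so $r_{t,h}(\vartheta_t)\ge b_{t,h}$. Using \eqref{eq:budget}, \eqref{eq:split} and $\sqrt{W_{t,h}}\le\gamma/8$, we get
\[
\langle x_t,\Delta_t\rangle\ge2\Big(1-\frac18-\frac1{32}-\frac18\Big)=\frac{23}{16}.
\]
At most $m$ elements of $I$ precede $t$. The same bounds and the triangle inequality in $\ell_2$ give
\[
\Big(\sum_{j\in I,\,j<t}\langle x_j,\Delta_t\rangle^2\Big)^{1/2}
\le2\Big(\frac{2\sqrt m}{8\sqrt m}+\frac2{32}+\frac18\Big)=\frac78 .
\]
We have $(23/16)^2>1+(7/8)^2$. Also, any two candidates predict values in $[0,1]$, so $|\langle x_j,\Delta_t\rangle|\le2/\gamma\le8LHK$ for all $j,t\in I$. The last inequality uses $\alpha>1/K$, which follows from lines 3 and 4 of the algorithm. Lemma~\ref{lem:potential} and $m+1\le K$ now yield
\[
m+1\le d\log_2(1+64L^2dH^2K^3)\le d\log_2(9L^22^{3L})\le6dL=m,
\]
where we used $dHK\le2^{L-1}$ and $L\ge2$. This is a contradiction.\qed

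\paragraph{The number of episodes}
Every scale is a power of $2$ in $(1/K,1/4)$, so there are at most $L$ scales and at most $L^2$ types. A complete round of level $\ell$ uses at most $2n_0\ell$ episodes, and the final round uses at most $2n_0H$. By Lemma~\ref{lem:count}, the algorithm always stops, and it uses at most
\begin{equation}\label{eq:episodes}
4mHL^2n_0+2Hn_0\le5mHL^2n_0\le K
\end{equation}
episodes. The number of rounds is at most $1+L\sum_\ell2mH/\ell\le1+24dHL^2$, and each round uses one policy.

\subsection{High-probability Events}
\begin{lemma}\label{lem:event}
With probability at least $1-\delta$, the following hold for every batch, for both of its tests $(\pi,\vartheta,F,\alpha)$, for every step $h$ and for both $\theta\in\{\vartheta,\theta^*\}$:
\begin{align}
|r_h(\theta)-\E_P^\pi Z_h(\theta)|&\le\lambda\,\E_P^\pi Z_h(\theta)^2+\frac{\iota}{\lambda n}+2\kappa,\label{eq:mean}\\
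|\hat v_h-v_h|&\le\frac{v_h}2+\frac{2\iota}n+\kappa.\label{eq:var}
\end{align}
\end{lemma}
\begin{proof}
Condition on the past at the start of a batch. The tests and $n$ are then fixed, and the trajectories before replacement are i.i.d. Apply Lemma~\ref{lem:conc} to $Z_h(\vartheta)$ and to $Z_h(\theta^*)$ with parameter $\lambda$. Apply it also to $Z_h(\vartheta)^2$ with parameter $1/2$, using $Z_h^4\le Z_h^2$. Replacing a fraction $\kappa$ of the trajectories changes the first two averages by at most $2\kappa$ and the third by at most $\kappa$. By \eqref{eq:episodes} there are at most $K$ batches. The total failure probability is therefore at most $K\cdot2\cdot H\cdot3\cdot2e^{-\iota}=\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fire}}
Write $\alpha=\alpha_t$. By line 5 of the algorithm,
\[
\big(\E_P^\pi F-\E_{\theta^-}^\pi F\big)+\big(\E_P^\pi[1-F]-\E_{\theta^+}^\pi[1-F]\big)\ge4\alpha .
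\]
So one of the two tests, which we rename $(\pi,\vartheta,F,\alpha)$, satisfies $\E_P^\pi F-M_1\ge2\alpha$.

Along a trajectory of $\pi$, put $\xi_h=M_{h+1}-M_h$, so that $Z_h(\vartheta)=(1-\alpha M_h)\xi_h$. We use the identity $2M_h\xi_h=M_{h+1}^2-M_h^2-\xi_h^2$, as in pathwise proofs of martingale inequalities \cite{bdg}. Summing over $h$,
\[
\sum_hZ_h(\vartheta)=F-M_1-\frac\alpha2(F^2-M_1^2)+\frac\alpha2\sum_h\xi_h^2
\ \ge\ F-M_1-\frac\alpha2+\frac\alpha2\sum_hZ_h(\vartheta)^2 .
\]
Taking expectations under $P$ shows that the numbers $g_h=\mu_h-\alpha v_h/2$ satisfy $\sum_hg_h\ge\alpha$.

Sort them as $g_{(1)}\ge\dots\ge g_{(H)}$. Some level $\ell$ has $g_{(\ell)}\ge\alpha/(L\ell)$. Otherwise each of the at most $L$ blocks of ranks $[\ell,2\ell)$ would sum to less than $\alpha/L$. At this level, at least $\ell$ steps satisfy
\[
\mu_h\ge4\gamma+\alpha v_h/2 .
\]
If no test has fired earlier, the algorithm draws a batch at this level. For each of these steps, \eqref{eq:mean}, \eqref{eq:var} and \eqref{eq:coarse} give
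\begin{align*}
r_h(\vartheta)&\ge4\gamma+\frac{\alpha v_h}2-\frac{\alpha v_h}{64}-\frac\gamma{16}-\frac\gamma{48}\ge3\gamma+\frac{3\alpha v_h}8,\\
b_h&\le\gamma+\frac\alpha4\Big(\frac{3v_h}2+\frac{2\iota}n+\kappa\Big)\le2\gamma+\frac{3\alpha v_h}8 .
\end{align*}
All of these steps are flagged, so the test fires.\qed

\subsection{Proof of Lemma~\ref{lem:survive}}
Fix a round of this type, together with the test and batch that it used for its cut. Write $e_h=e_h(\pi,\theta^*)$. Since $f_h\in[0,1]$,
\begin{equation}\label{eq:bias}
\big|\E_P^\pi[Z_h(\theta^*)\mid\tau_h]\big|\le\TV\big(P_h(\cdot|s_h,a_h),P_{\theta_h^*}(\cdot|s_h,a_h)\big)\le1 .
\end{equation}
Given $\tau_h$, the residuals $Z_h(\theta^*)$ and $Z_h(\vartheta)$ differ by a constant, so their conditional variances are equal. Hence
\[
|\E_P^\pi Z_h(\theta^*)|\le e_h,\qquad \E_P^\pi Z_h(\theta^*)^2\le v_h+e_h .
\]
By \eqref{eq:var}, $v_h\le2\hat v_h+4\iota/n+2\kappa$. Substitute these bounds into \eqref{eq:mean}, and use $\lambda\le1/2$ and then \eqref{eq:coarse}:
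\[
|r_h(\theta^*)|\le2e_h+2\lambda\hat v_h+\frac{2\iota}{\lambda n}+3\kappa
\le2e_h+\frac{b_h}{8\sqrt m}+3\kappa .
\]
We have $\sum_h(2e_h)^2\le4\zeta^2\le\eta^2$. So $c=3\kappa$ is feasible in \eqref{eq:penalty}, and the penalty of $\theta^*$ is at most $3\kappa$. The batches used by different rounds of this type are disjoint and all have size $n$. Their penalties therefore sum to at most $3C/n\le\gamma/32$.\qed

\subsection{Proof of Theorem~\ref{thm:main}}
The bounds on episodes and policy changes were proved after Lemma~\ref{lem:count}. Work on $\mathcal E$, and note that $\alpha_*\ge1/K$.

Suppose that $\theta^*\in\cU_t$ and $w_t>8\alpha_*$. Then the algorithm does not stop at line 3, and $\alpha_t>\alpha_*$. A test fires by Lemma~\ref{lem:fire}, and $\theta^*\in\cU_{t+1}$ by Lemma~\ref{lem:survive}. So round $t$ is complete.

We have $\theta^*\in\cU_1$, and the algorithm always stops. By induction, there is a first round $t$ with $w_t\le8\alpha_*$, and $\theta^*\in\cU_t$. The output $\tilde\theta$ also lies in $\cU_t$, so $\dist(P_{\theta^*},\tilde P)\le8\alpha_*$.

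For any $\pi$ and $F$, the residuals $Z_h(\theta^*)$ of the test $(\pi,\theta^*,F,0)$ sum to $F-\E^\pi_{\theta^*}F$ along trajectories of $\pi$. Inequality \eqref{eq:bias} holds for this test as well. It gives $\dist(P,P_{\theta^*})\le\sup_\pi\sum_he_h(\pi,\theta^*)\le\sqrt H\zeta$. Altogether,
\[
\dist(P,\tilde P)\le8\alpha_*+\sqrt H\zeta .
\]
Substituting $m=6dL$ and $n_0\ge K/(10mHL^2)$ gives the first bound of the theorem. The second follows from \eqref{eq:plugin}.\qed

\section{The Lower Bounds}\label{app:lower}
We prove Theorem~\ref{thm:lower}. Put $D=d-1\ge2$ and $H_0=\lfloor H/4\rfloor\ge2$. Feature coordinates are indexed by $0,1,\dots,D$. The initial state is $\so$, the state $\sg$ is absorbing, and $\mathbf 1_s$ denotes the point mass at $s$.

\subsection{Proof of Row (a)}
We use a version of the instance of Zhou, Gu and Szepesv\'ari~\cite{zhou}, on which the lower bound of \cite{chen} is also based. We include the standard argument in order to cover every $K$.

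The states are $\so$ and $\sg$, the actions are $\{\pm1\}^D$, and the reward is $1$ at $\sg$ and $0$ at $\so$. Let $\rho=\min\{1/2,D\sqrt{H/(8K)}\}$. Take $\sigma_h\in\{\pm1\}^D$ for $h\le H_0$ and $\sigma_h=0$ afterwards, and set
\[
P_h^\sigma(\sg|\so,a)=\frac{1+\rho\langle a,\sigma_h\rangle/D}{4H}\in\Big[\frac1{8H},\frac3{8H}\Big].
\]
Let $P^0$ be the kernel with $\sigma_h=0$. Define $\phi_0=P^0/\sqrt2$, and for $u\in[D]$ let $\phi_u(\so,a,\cdot)=a_u(\mathbf 1_\sg-\mathbf 1_\so)/\sqrt{2D}$ and $\phi_u(\sg,a,\cdot)=0$. Then $P_h^\sigma$ has parameter $(\sqrt2,\sqrt{2/D}\,\rho\sigma_h/(4H))$, and the normalization holds.

Starting from $\so$ at any step, every policy stays at $\so$ until the end with probability at least $1/2$. So for $h\le H_0$, the optimal values of $\sg$ and $\so$ at step $h+1$ differ by at least $(H-h)/2\ge H/4$. A deterministic policy plays a fixed sequence $(a_h)$ while it is at $\so$. Its suboptimality is the expected sum of its one-step optimality gaps. Each pair $(h,u)\in[H_0]\times[D]$ with $a_{h,u}\ne\sigma_{h,u}$ therefore costs at least
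\[
\frac12\cdot\frac{\rho}{2HD}\cdot\frac H4=\frac{\rho}{16D}.
\]
Let $X\in[0,1]$ be the fraction of such pairs, averaged over the output mixture. The suboptimality is at least $\rho H_0X/16$.

The KL divergence between Bernoulli laws with means $p$ and $q$ is at most $(p-q)^2/(q(1-q))$. By the chain rule, two instances that differ in one sign give laws of the whole interaction with KL divergence at most
\[
K\cdot16H\Big(\frac{\rho}{2HD}\Big)^2\le\frac12 .
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly random $\sigma$, each sign is thus wrong with probability at least $1/4$, and $\E X\ge1/4$. Since $X\le1$, we get $\Pr(X\ge1/8)\ge1/7$. The same bound holds for some fixed $\sigma$, and $\rho H_0/128=\Omega(\min\{H,\sqrt{d^2H^3/K}\})$.\qed

\subsection{Proof of Rows (b), (c) and (d)}
Hiding one good action among many nearly orthogonal ones is the method of \cite{du,lattimore}. Row (c) repeats it over the steps, as in \cite{zanette}, and row (d) uses the usual adversary who erases successes. For row (b) we make the sets of \emph{steps} nearly disjoint as well. Set systems of this kind also give lower bounds for sketching valuation functions \cite{sketch}.

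\paragraph{A common instance}
For $i\in[N]$, let $Y_i\subseteq[H_0]$ have size $q_1$ and let $U_i\subseteq[D]$ have size $q_2$. Fix $p\in(0,1]$. The actions are $[N]$. The states are $\so$, $\sg$ and the pairs $(i,y)\in[N]\times[H_0+1]$.

In the deterministic kernel $P^0$, action $i$ leads from $\so$ to $(i,1)$, and we say that it \emph{selects chain $i$}. Every action leads from $(i,y)$ to $(i,y+1)$ for $y\le H_0$, and $(i,H_0+1)$ is absorbing. The reward is $1$ at $\sg$ in steps $h\ge H_0+2$ and is $0$ otherwise. Reaching $\sg$ therefore earns $H-H_0-1\ge H/2$.

Define $\phi_0=P^0/\sqrt2$ and, for $u\in[D]$ and $y\le H_0$,
\[
\phi_u((i,y),a,\cdot)=\mathbb I\{y\in Y_i,\ u\in U_i\}\,\frac{\mathbf 1_\sg-\mathbf 1_{(i,y+1)}}{\sqrt{2q_2}} ,
\]
with $\phi_u=0$ at all other states. For $j\in[N]$, define $\theta^j$ by
\[
\theta_{h,0}^j=\sqrt2,\qquad
\theta^j_{h,u}=\sqrt{2/q_2}\;p\;\mathbb I\{h-1\in Y_j,\ u\in U_j\}.
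\]
The normalization holds. At step $h$, the model $P_{\theta^j}$ jumps from $(i,y)$ to $\sg$ with probability
\[
\mathbb I\{y\in Y_i,\ h-1\in Y_j\}\;p\,|U_i\cap U_j|/q_2 ,
\]
and otherwise follows $P^0$.

Let the environment $P^j$ agree with $P_{\theta^j}$ on chain $j$ and with $P^0$ elsewhere. For $y\le H_0$, the state $(i,y)$ can be occupied only at step $y+1$. Hence $P^j$ satisfies
\begin{equation}\label{eq:lbmis}
\zsum\le\frac p{q_2}\max_{i\ne j}|Y_i\cap Y_j|\,|U_i\cap U_j|,\qquad
\zsup\le\frac p{q_2}\max_{i\ne j}|U_i\cap U_j| .
\end{equation}
In $P^j$ only chain $j$ can reach $\sg$. It does so with probability $\bar p=1-(1-p)^{q_1}\ge\frac12\min\{1,pq_1\}$.

\begin{lemma}\label{lem:needle}
Suppose that $N\ge4$ and $\bar pK\le N(C+1)/4$ for an integer $C\ge0$. For every learner there are an index $j$ and an adversary making at most $C$ replacements such that, with probability at least $1/2$, the output is at least $\frac H8\min\{1,pq_1\}$-suboptimal in $P^j$.
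\end{lemma}
\begin{proof}
The adversary replaces each of the first $C$ trajectories that reach $\sg$ by the trajectory of the same policy in $P^0$. Fix the learner's random seed, and call its run on $P^0$ the reference run. Let $n_j$ be the number of episodes of that run which select chain $j$, so $\sum_jn_j\le K$.

In $P^j$, draw in advance independent $\mathrm{Bernoulli}(\bar p)$ variables that decide whether the successive visits to chain $j$ reach $\sg$. If at most $C$ of the first $n_j$ variables equal one, the learner observes exactly the reference run. By Markov's inequality, this fails with probability at most $\bar pn_j/(C+1)$. For uniformly random $j$, the failure probability is at most $1/4$.

The reference output selects chain $j$ with probability greater than $1/2$ for at most one $j$, and $1/N\le1/4$. So with probability at least $1/2$, the output selects the correct chain with probability at most $1/2$. It then loses at least $\bar pH/4$. Average over the seed and fix a worst $j$.
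\end{proof}

\paragraph{Row (b)}
Take $C=0$ and $N=2^J\ge4K$, so that Lemma~\ref{lem:needle} applies. By Lemma~\ref{lem:design}, we can choose the sets with $q_1\ge\sqrt{H_0}/2$ and $q_2\ge\sqrt D/2$, and with pairwise intersections of size at most $J$ in each family. Set $p=\min\{1,zq_2/J^2\}$. Then $\zsum\le z$ by \eqref{eq:lbmis}, and the loss is at least
\[
\frac H8\min\Big\{1,\frac{zq_1q_2}{J^2}\Big\}=\Omega\Big(\min\Big\{H,\frac{\sqrt{dH^3}\,z}{J^2}\Big\}\Big).
\]

\paragraph{Row (c)}
Keep $C$, $N$ and the sets $U_i$. Take $Y_i=[H_0]$ and $p=\min\{1,zq_2/J\}$. Then $\zsup\le z$, and the loss is at least $\frac H8\min\{1,zH_0q_2/J\}=\Omega(\min\{H,\sqrt dH^2z/J\})$.

\paragraph{Row (d)}
Let $(Y_i,U_i)$ range over all $N=H_0D\ge4$ pairs of singletons. Then $\zeta=\zsum=0$ by \eqref{eq:lbmis}. Here $\bar p=p$, and we set $p=\min\{1,N(C+1)/(4K)\}$. By Lemma~\ref{lem:needle}, the loss is at least $Hp/8=\Omega(\min\{H,dH^2C/K\})$.\qed

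\section{Auxiliary Lemmas}
The following facts are standard, and we include their proofs for completeness. Lemma~\ref{lem:conc} is a form of Bernstein's inequality. Lemma~\ref{lem:potential} is the elliptical potential argument \cite{abbasi,russo}, carried out in the coordinates of a barycentric spanner \cite{awerbuch}. Lemma~\ref{lem:design} is the polynomial design of \cite{nw}.

\begin{lemma}\label{lem:conc}
Let $X_1,\dots,X_n$ be i.i.d.\ with values in $[-1,1]$, and let $\lambda\in(0,1]$ and $\iota>0$. With probability at least $1-2e^{-\iota}$,
\[
\Big|\frac1n\sum_iX_i-\E X_1\Big|\le\lambda\E X_1^2+\frac{\iota}{\lambda n}.
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E e^{\pm\lambda X_1}\le\exp(\pm\lambda\E X_1+\lambda^2\E X_1^2)$. Apply Markov's inequality to $\exp(\pm\lambda\sum_iX_i)$.
\end{proof}

\begin{lemma}\label{lem:potential}
Let $x_1,\dots,x_r,\Delta_1,\dots,\Delta_r\in\mathbb R^d$. Suppose that $|\langle x_j,\Delta_t\rangle|\le\Gamma$ for all $j,t$, and that
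\[
\langle x_t,\Delta_t\rangle^2\ge1+\sum_{j<t}\langle x_j,\Delta_t\rangle^2\quad\text{for all }t.
\]
Then $r\le d\log_2(1+rd\Gamma^2)$.
\end{lemma}
\begin{proof}
Let $k\in[d]$ be the dimension of the span of the $\Delta_t$. Among these vectors, choose a basis of the span with maximal volume. Replace each $\Delta_t$ by its coordinates in this basis, and each $x_j$ by the vector of its inner products with the basis. All values $\langle x_j,\Delta_t\rangle$ are preserved. Now $x_j\in[-\Gamma,\Gamma]^k$, and $\Delta_t\in[-1,1]^k$ by Cramer's rule.

Put $\Lambda_t=I+k\sum_{j<t}x_jx_j^\top$. The hypothesis and the Cauchy--Schwarz inequality give
\[
\|\Delta_t\|_{\Lambda_t}^2\le k\langle x_t,\Delta_t\rangle^2\le k\|x_t\|_{\Lambda_t^{-1}}^2\|\Delta_t\|_{\Lambda_t}^2 .
\]
Since $\Delta_t\ne0$, it follows that $\det\Lambda_{t+1}=(1+k\|x_t\|^2_{\Lambda_t^{-1}})\det\Lambda_t\ge2\det\Lambda_t$. Hence
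\[
2^r\le\det\Lambda_{r+1}\le\big(\operatorname{tr}\Lambda_{r+1}/k\big)^k\le(1+rk\Gamma^2)^k\le(1+rd\Gamma^2)^d.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:design}
For all integers $n,J\ge1$ there are sets $U_1,\dots,U_{2^J}\subseteq[n]$, with repetitions allowed, that have a common size $q\ge\sqrt n/2$ and satisfy $|U_i\cap U_j|\le J$ for $i\ne j$.
\end{lemma}
\begin{proof}
If $n<4$, let every set be $\{1\}$. Otherwise Bertrand's postulate gives a prime $q\in[\sqrt n/2,\sqrt n]$. Embed $\mathbb F_q^2$ in $[n]$, and take the graphs of $2^J$ distinct polynomials over $\mathbb F_q$ of degree less than $J$. The difference of two of them is a nonzero polynomial, so it has fewer than $J$ roots.
\end{proof}

\end{document}
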